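# Combining Calibrated Scores for Controllable Selective Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective generator that thresholds one perfectly calibrated score at $1-\varepsilon$ has a false discovery rate with respect to entailment (FDR-E) of at most $\varepsilon$. The neuro-selection functions of Lee, Kim, Kim and Park combine several scores. We ask how much of the guarantee survives when each score is calibrated but their dependence is unknown. Under arbitrary dependence, only disjunctions of thresholds keep any guarantee. Our main results concern logits that are Gaussian given the entailment label, with an unknown covariance common to both labels. For two scores, we determine the worst-case FDR-E of every monotone selection function: it is governed by invariance under a semigroup of Möbius maps. In particular, accepting when either score reaches $1-\varepsilon$ needs no multiplicity correction, and this is the most efficient rule that is safe for every covariance. For any number of scores, the worst-case FDR-E of a neuro-selection function with non-negative weights is one minus the lowest score it can accept, provided that score exceeds the generator's accuracy. Finally, we determine the cost of a disjunction of many scores up to absolute constants.

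## 1 Introduction

Selective generation limits hallucination by letting a language model abstain. Lee et al. [1] call an answer correct if it entails the reference answer, and they control the FDR-E, the error rate among returned answers. Two parts of their paper motivate ours. Their Lemma 4 shows that the FDR-E of a perfectly calibrated score is non-increasing in its threshold. The same computation bounds it by $\varepsilon$ at threshold $1-\varepsilon$. They then introduce *neuro-selection functions*, which are conjunctions of linear thresholds, and apply them to two scores: the answer's likelihood and its self-consistency.

It is natural to put these parts together. *If every score is perfectly calibrated, which ways of combining them still control the FDR-E?*

Requiring both scores to be high looks like the cautious choice, but it can fail completely. Consider 28 equally likely questions:

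- one wrong answer has scores $(0.9,0.9)$;
- nine correct answers have scores $(0.9,0.5)$, and nine have $(0.5,0.9)$;
- nine wrong answers have scores $(0.5,0.5)$.

Each score is perfectly calibrated, yet requiring both to reach $0.9$ returns only the wrong answer. Under arbitrary dependence, every monotone rule other than a disjunction fails in this way (Proposition 1).

We therefore study the classical binormal model, leaving the strength of each score and all correlations unknown. We obtain three results.

First, we attach a geometric *stability index* to every monotone rule. For two scores it gives the exact worst-case FDR-E, and for more scores it gives a chi-squared bound that is sharp up to one degree of freedom (Theorem 1). The resulting guarantees are not ordered by strictness. Thresholding the minimum, the mean and the maximum of two scores at $1-\varepsilon$ gives worst cases $\varepsilon$, $2\varepsilon$ and $\varepsilon$, respectively.

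Second, we find the exact worst case for neuro-selection functions with any number of scores (Theorem 2). The underlying comparison also holds for uncalibrated scores, and it lets finite-sample certificates be composed without a union bound.

Third, we show that the maximum does need a correction when there are many scores. Gaussian dependence then saves at most a logarithmic factor over Bonferroni, and we identify that factor (Theorem 3).

### 1.1 Related Work

**Certified selection.** Selective classification [2], Learn then Test [3] and the algorithms of [1] evaluate candidate rules on calibration data. We ask what follows from properties of the separate scores, without evaluating the combined rule.

**Combining calibrated forecasts.** Vectors of calibrated forecasts are known as coherent opinions [4, 5, 6]. The disjunction half of Proposition 1 is a variant of the extremal "daisy" example of Dubins and Pitman (see [6, Example 2.3]), and we include it as a baseline. Ranjan and Gneiting [7] show that linear pooling destroys calibration. Guo, Li and Mu [8] study robust decisions from calibrated forecasts with an unknown information structure. Our question is analogous to merging p-values under unknown dependence [9], except that the error is conditional on acceptance. Shrinking the acceptance region therefore need not reduce it.

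**Gaussian scores.** The form of a calibrated Gaussian log-likelihood ratio is derived in [10]. For equally strong scores with a known common correlation, the exact fusion rule appears in [11, Appendix B.5]. Royall [12] bounds the unconditional probability of misleading evidence, and the chi-squared tail in Theorem 1 is the one in Scheffé's method [13]. Scheffé's argument bounds the probability of accepting a wrong answer. We show that the same tail bounds its *ratio* to the probability of accepting a correct one. Recent work on false discovery rates under Gaussian dependence [14, 15] concerns many hypotheses, whereas we have several scores for one answer. To our knowledge, Theorems 1–3 are new.

## 2 Background

### 2.1 Selective Generation

For a question $\mathbf x$, a reference answer $\mathbf y$ and a generator $G$, the entailment label is $e=1$ if $G(\mathbf x)$ entails $\mathbf y$, and $e=0$ otherwise. We fix the accuracy $\pi=\mathbb P\{e=1\}\in(0,1)$.

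A selection function sees scores $f=(f_1,\dots,f_u)\in(0,1)^u$, where $u\ge2$, and either accepts or abstains. Its FDR-E is $\mathbb P\{e=0\mid\text{accept}\}$, and its selection efficiency is $\mathbb P\{\text{accept}\}$. A neuro-selection function on these scores accepts when $Wf+\beta\ge0$ coordinatewise.

### 2.2 Calibration

The score $f_i$ is perfectly calibrated if $\mathbb P\{e=1\mid f_i\}=f_i$. Define its *evidence* by
$$a_i=\operatorname{logit}f_i-\operatorname{logit}\pi ,$$
and let $P_0,P_1$ be the laws of $a=(a_1,\dots,a_u)$ given $e=0,1$. By Bayes' rule, calibration of $f_i$ is equivalent to
$$P_0(a_i\in dt)=\exp(-t)\,P_1(a_i\in dt).\tag{1}$$

### 2.3 Analytic Tools

Let $\gamma$ be standard Gaussian measure, $Q$ the standard normal upper tail, and $S_k(r)=\mathbb P\{\chi_k^2\ge r\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We use the following standard facts.

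- **(Q1)** $Q$ is log-concave, and $\lambda=-Q'/Q$ satisfies $\lambda(r)\le r+1/r$ for $r>0$. Hence $Q(r-s)\le Q(r)\exp(s\lambda(r))$ for all real $s$, and $Q(r-s)/Q(r)$ is non-decreasing in $r$ for $s\ge0$.
- **(Q2)** On $r\ge0$, the function $Q(r)\exp(r^2/2)$ is decreasing and is $\asymp1/(1+r)$. It is asymptotic to $1/(r\sqrt{2\pi_0})$ as $r\to\infty$, where $\pi_0=3.14\ldots$
- **Isoperimetry [16].** If $K$ is closed and $\gamma(K)=Q(r)$, its closed $s$-neighborhood has measure at least $Q(r-s)$.
- **Slepian's inequality [17].** For centered Gaussian vectors with unit variances, increasing all correlations makes the maximum stochastically smaller.
- **Nagumo's theorem [18].** Let $A$ be closed and $F$ locally Lipschitz. Solutions of $\dot b=F(b)$ that start in $A$ remain in $A$ for as long as they exist if and only if $F$ is *tangent* to $A$. This means that $\liminf_{s\downarrow0}\operatorname{dist}(b+sF(b),A)/s=0$ at every $b\in A$.

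## 3 Problem: Selection from Separately Calibrated Scores

A *rule* is a non-empty closed set $A\subset\mathbb R^u$ of accepted evidence vectors with two properties. It is increasing, so $a\in A$ and $a'\ge a$ imply $a'\in A$. It also abstains in the absence of evidence, so $0\notin A$. The odds of its FDR-E are
$$\frac{1-\pi}{\pi}\cdot\frac{P_0(A)}{P_1(A)} .$$

For $\varepsilon<1-\pi$, put $V_\varepsilon=\operatorname{logit}(1-\varepsilon)-\operatorname{logit}\pi>0$. Then $f_i\ge1-\varepsilon$ means $a_i\ge V_\varepsilon$. The FDR-E is at most $\varepsilon$ exactly when $P_0(A)/P_1(A)\le\exp(-V_\varepsilon)$.

A *Gaussian model* is a pair $(P_0,P_1)$ of Gaussian laws with a common covariance that satisfies (1) for every $i$. Condition (1) forces the means of $a_i$ to be plus and minus half its variance [10]. The Gaussian models are therefore exactly those of the form
$$a_i=\langle v_i,g\rangle+\left(e-\tfrac12\right)|v_i|^2,\tag{2}$$
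where $g$ is a standard Gaussian vector independent of $e$ and the vectors $v_i$ are arbitrary. Only their Gram matrix matters, so we may always take $g\in\mathbb R^u$.

Let $\rho_{\rm all}(A)$ be the supremum of $P_0(A)/P_1(A)$ over all models satisfying (1). Let $\rho_{\rm G}(A)$ be the supremum over Gaussian models. Both exclude models in which $A$ never accepts. Since $A$ is increasing, (2) gives $\rho_{\rm G}(A)\le1$. Our goal is to compute these two quantities.

## 4 Worst-Case FDR-E of Combined Scores

### 4.1 Arbitrary Dependence

**Proposition 1.** *If a rule has the form $A=\bigcup_{i\in I}\{a_i\ge t_i\}$, then $\rho_{\rm all}(A)=\sum_{i\in I}\exp(-t_i)$. Every other rule has FDR-E equal to $1$ for some perfectly calibrated scores with finite support.*

See Appendix A for a proof. Calibration alone thus supports only disjunctions, and these pay a full Bonferroni correction on the odds scale.

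### 4.2 The Stability Index

For $V>0$ and $\kappa\in(0,1)$, consider the Möbius map
$$M_{V,\kappa}(t)=\frac{\kappa Vt}{V-(1-\kappa)t},\qquad t<\frac{V}{1-\kappa}.$$
It is increasing and fixes $0$ and $V$. In the coordinate $1-V/t$, it is dilation by $1/\kappa$.

A rule $A$ is *$V$-stable* if $M_{V,\kappa}(a)\in A$ for all $a\in A$ and all $\kappa$ for which this coordinatewise image is defined. Its *stability index* is
$$V(A)=\sup\{V>0:\ A\text{ is }V\text{-stable}\},\qquad\sup\emptyset=0 .$$

With $\kappa=\exp(-Vs)$, the map $M_{V,\kappa}$ is the time-$s$ flow of the vector field $F_V(b)=(b_i^2-Vb_i)_{i\le u}$. Nagumo's theorem therefore makes the index explicit. If $A$ has a $C^1$ boundary with inner normal $w=w(b)$, then
$$V(A)=\inf\left\{\frac{\sum_iw_ib_i^2}{\sum_iw_ib_i}\ :\ b\in\partial A,\ \sum_iw_ib_i>0\right\}.\tag{3}$$

Stability matters because shrinking the noise turns an accepted wrong answer into an accepted correct one. In model (2), let $K_0$ and $K_1$ be the sets of $g$ that lead to acceptance when $e=0$ and $e=1$.

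**Lemma 1.** *Let $A$ be $V$-stable and $g\in K_0$. Then $|g|^2\ge2V$, and $\kappa g\in K_1$ for every $\kappa\in(0,1)$ with $(1-\kappa^2)|g|^2\le2V$.*

See Appendix B for a proof. In the plane, subtracting $2V$ from $|g|^2$ preserves area and multiplies the Gaussian density by exactly $\exp(V)$. This leads to our main result.

**Theorem 1.** *For two scores, every rule satisfies*
$$\rho_{\rm G}(A)=\exp(-V(A)).$$
*For any $u\ge2$, the following hold.*

1. *Every rule satisfies $\rho_{\rm G}(A)\le S_u(2V(A))$.*
2. *Every rule contained in $[0,\infty)^u$ satisfies $\rho_{\rm G}(A)\ge\exp(-V(A))$.*
3. *For $u\ge3$ and every $V>0$, some rule of index $V$ has $\rho_{\rm G}(A)\ge S_{u-1}(2V)$.*

See Appendix C for a proof.

The disjunction $D_V=\{\max_ia_i\ge V\}$ is $V$-stable. Appendix C also shows that every rule with $\rho_{\rm G}\le\exp(-V)$ is contained in it. This settles the question of efficiency for two scores.

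**Corollary 1.** *Let $u=2$ and $\varepsilon<1-\pi$. Accepting when $\max(f_1,f_2)\ge1-\varepsilon$ has FDR-E at most $\varepsilon$ in every Gaussian model. Every other rule with this property accepts a subset of these answers.*

### 4.3 Neuro-selection Functions

For conjunctive rules, the dependence on $u$ can be removed. The required comparison holds in a wider *latent model*,
$$X_i=\theta_iZ+\xi_i,\qquad\theta_i\ge0.\tag{4}$$
Here $Z$ is any real random variable for which $\mathbb P\{e=1\mid Z=z\}$ is non-decreasing. The noise $\xi$ is centered Gaussian with unit variances and arbitrary correlations, and is independent of $(Z,e)$. This includes the probit model, in which $Z$ is Gaussian and $e=\mathbb 1(Z\ge c)$.

**Lemma 2.** *In model (4), let $j$ minimize $\theta_j$. Let $A\subseteq\{x:x_j\ge t\}$ be closed and increasing, with $\mathbb P\{X\in A\}>0$. Then*
$$\mathbb P\{e=0\mid X\in A\}\le\mathbb P\{e=0\mid X_j\ge t\}.$$

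See Appendix D for a proof. Once the *weakest* score has been thresholded, further monotone filtering cannot raise the FDR-E.

**Theorem 2.** *Let $W$ have non-negative entries, and suppose that $N=\{f\in(0,1)^u:Wf+\beta\ge0\}$ is non-empty. Put*
$$\tau=\inf_{f\in N}\ \min_if_i .$$
*If $\tau>\pi$, the supremum of the FDR-E of $N$ over Gaussian models is exactly $1-\tau$.*

See Appendix E for a proof. In particular, the conjunction $\{f_i\ge\tau_i\text{ for all }i\}$ has worst case $1-\min_i\tau_i$ when all $\tau_i>\pi$. Thresholding the mean of $u$ scores at $1-\varepsilon$ has worst case $u\varepsilon$ when $u\varepsilon<1-\pi$.

Lemma 2 also has a finite-sample consequence that needs no calibration.

**Corollary 2.** *In model (4), let $\hat t_1,\dots,\hat t_u$ be learned from a common sample. Suppose that, for each $i$, the set $\{X_i\ge\hat t_i\}$ has FDR-E at most $\varepsilon$ with probability at least $1-\delta$. Then, with probability at least $1-\delta$, every closed increasing subset of $\bigcap_i\{X_i\ge\hat t_i\}$ with positive probability has FDR-E at most $\varepsilon$.*

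Indeed, the weakest index $j$ is unknown but not random, and only its certificate is used. There is no division of $\delta$ among scores or candidate rules.

### 4.4 Disjunctions of Many Scores

Proposition 1 gives $\rho_{\rm all}(D_V)=u\exp(-V)$. For two Gaussian scores, the factor $u$ disappears. For many scores, most of it remains.

**Theorem 3.** *Uniformly over $u\ge2$ and $V\ge1$,*
$$\rho_{\rm G}(D_V)\asymp\min\left\{1,\ \frac{u\exp(-V)}{\min\{\sqrt V,\log u\}}\right\}.$$

See Appendix F for a proof. Independent noise attains this order when $V\le\log^2u$. For larger $V$, it is attained by highly correlated scores that accept largely the same correct answers but different wrong ones.

## 5 Examples

Table 1 gives exact worst cases for two scores, with $\pi=1/2$ and $\varepsilon<1/4$. The first column of values follows from Proposition 1. In the second, rows 1–2 follow from Theorem 2, rows 3–4 from (3) and Theorem 1, and row 5 from Theorem 1.

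**Table 1.** Worst-case FDR-E when the combined score is thresholded at $1-\varepsilon$.

| Combined score | Arbitrary dependence | Gaussian dependence |
|---|---|---|
| $\min(f_1,f_2)$ | $1$ | $\varepsilon$ |
| $(f_1+f_2)/2$ | $1$ | $2\varepsilon$ |
| Sigmoid of the mean logit | $1$ | $\varepsilon$ |
| Sigmoid of the summed logits (naive Bayes) | $1$ | $\sqrt\varepsilon/(\sqrt\varepsilon+\sqrt{1-\varepsilon})$ |
| $\max(f_1,f_2)$ | $2\varepsilon/(1+\varepsilon)$ | $\varepsilon$ |

**Monotonicity does not extend.** The rule $f_1\ge0.99$ always has FDR-E at most $0.01$. By Theorem 2, also requiring $f_2\ge0.6$ can bring it arbitrarily close to $0.4$. So Lemma 4 of [1] has no coordinatewise extension to two thresholds, even in the Gaussian model.

## 6 Conclusion

We determined what separate calibration guarantees about combined selection. Under arbitrary dependence, only disjunctions keep a guarantee. Under Gaussian dependence, the stability index settles every monotone rule on two scores, and neuro-selection functions are governed by the lowest score they accept.

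**Limitations.** Theorems 1–3 assume exact calibration and a covariance shared by correct and wrong answers. We have not tested this model on language-model scores. Several lower bounds are approached only as selection efficiency tends to zero, and rules tuned to a particular distribution can accept more than the rule of Corollary 1. The exact worst case of a general rule on three or more scores remains open.

## A Proof of Proposition 1

Given a finitely supported probability measure $\mu$ on $\mathbb R^u$ and a small $s>0$, define $c\in\mathbb R^u$ and $P_1$ by
$$\exp(-c_i)=\frac{1-s\int\exp(-a_i)\,d\mu}{1-s},\qquad P_1=s\mu+(1-s)\delta_c .$$
Each $\exp(-t)P_1(a_i\in dt)$ is then a probability measure. Let $P_0$ be their product, so that (1) holds. Since $c\to0$ as $s\to0$, we have $c\notin A$ for small $s$.

**Disjunctions.** By (1),
$$P_0(A)\le\sum_{i\in I}\exp(-t_i)P_1(a_i\ge t_i)\le P_1(A)\sum_{i\in I}\exp(-t_i).$$
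For the converse, let $\mu$ be a point mass whose $i$-th coordinate is $t_i$ for $i\in I$. Then $P_1(A)=s$ and $P_0(A)\ge1-\prod_{i\in I}(1-s\exp(-t_i))$. Let $s\to0$.

**Other rules.** Let $T_i$ be the set of $t$ for which the hyperplane $\{a_i=t\}$ lies in $A$. It is closed, increasing and omits $0$, so it is empty or a half-line $[t_i,\infty)$.

If $A$ is not a disjunction, some $a^*\in A$ has $a_i^*\notin T_i$ for all $i$. Choose $b^i\notin A$ with $b^i_i=a_i^*$, and put $\mu=u^{-1}\sum_i\delta_{b^i}$. Then $P_1(A)=0$, whereas $P_0(\{a^*\})>0$. ∎

## B Proof of Lemma 1

First, every point $a$ of a $V$-stable rule has
$$\max_ia_i\ge V.\tag{5}$$
Otherwise $M_{V,\kappa}(a)$ is defined for all $\kappa$ and tends to $0$ as $\kappa\to0$. Since $A$ is closed, this contradicts $0\notin A$.

Let $R=|g|$, and let $a\in A$ be the evidence at $g$ when $e=0$. We have $a_i=(R^2-|g-v_i|^2)/2\le R^2/2$, so (5) gives $R^2\ge2V$.

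Put $B=V/(1-\kappa)$. The assumption on $\kappa$ gives $B\ge(1+\kappa)R^2/2>a_i$ for all $i$. Hence $M_{V,\kappa}(a)$ is defined and lies in $A$.

Let $a'$ be the evidence at $\kappa g$ when $e=1$. Fix $i$ and write $D=|v_i|^2/2$. Then
$$a_i'=\kappa a_i+(1+\kappa)D,\qquad M_{V,\kappa}(a_i)=\kappa a_i+\frac{\kappa a_i^2}{B-a_i}.$$
Cauchy–Schwarz gives $(a_i+D)^2=\langle v_i,g\rangle^2\le2DR^2$. Therefore
$$\begin{aligned}(1+\kappa)D(B-a_i)-\kappa a_i^2&\ge\tfrac14(1+\kappa)^2(a_i+D)^2-(1+\kappa)Da_i-\kappa a_i^2\\&=\tfrac14\big((1-\kappa)a_i-(1+\kappa)D\big)^2\ \ge\ 0 .\end{aligned}$$
Thus $a'\ge M_{V,\kappa}(a)$. Since $A$ is increasing, $a'\in A$. ∎

## C Proof of Theorem 1

**Upper bound.** Let $A$ be $V$-stable, take $g\in\mathbb R^u$, and write $S=S_u$. For $u\ge2$ the chi-squared density is log-concave, and hence so is $S$. Since $S(0)=1$, it follows that
$$S(r)\le S(2V)\,S(r-2V)\qquad\text{for }r>2V.$$
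For such $r$, define $r'$ by $S(r')=S(r)/S(2V)$. Then $r-2V\le r'<r$.

On $\{|g|^2>2V\}$, put $T(g)=\sqrt{r'/r}\,g$, where $r=|g|^2$. Conditionally on this event, $r'$ has law $\chi_u^2$ and is independent of the direction of $g$. So $T(g)$ is conditionally standard Gaussian.

By Lemma 1, $K_0\subseteq\{|g|^2>2V\}$ up to a null set, and $T$ maps $K_0$ into $K_1$. Hence
$$P_0(A)=S(2V)\,\mathbb P\{g\in K_0\mid|g|^2>2V\}\le S(2V)\,P_1(A).$$
Let $V$ tend to $V(A)$ through stable values; the index is finite by (5). If $V(A)=0$, use $\rho_{\rm G}(A)\le1$ instead. This proves item 1. Since $S_2(2V)=\exp(-V)$, it also proves the upper bound for two scores.

**Lower bound.** Assume $u=2$ or $A\subseteq[0,\infty)^u$. It suffices to show that $\rho_{\rm G}(A)\le\exp(-V)$, with $V>0$, implies that $A$ is $V$-stable.

*Step 1: the diagonal.* This step applies to every rule. Let $t=\min\{s:(s,\dots,s)\in A\}>0$. Take $g$ scalar and all $v_i=t/R$. By (Q2),
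$$\frac{P_0(A)}{P_1(A)}=\frac{Q(R+t/(2R))}{Q(R-t/(2R))}\longrightarrow\exp(-t)\qquad(R\to\infty).\tag{6}$$
Thus $t\ge V$. Every $a\in A$ has $\max_ia_i\ge t$ because $A$ is increasing. Hence $A\subseteq D_V$.

*Step 2: non-negative points.* Let $b\in A$ with $b\ge0$. For large $R$, take $g$ scalar and
$$v_i=R-\sqrt{R^2-2b_i}=b_i/R+O(R^{-3}).$$
Then $v_i\ge0$ and $v_iR-v_i^2/2=b_i$, so $[R,\infty)\subseteq K_0$. Put $h=V/(R+1/R)$. By the assumption and (Q1),
$$\gamma(K_1)\ge\exp(V)\,Q(R)\ge Q(R-h).$$
The set $K_1\subseteq\mathbb R$ is closed and increasing, so it contains $R-h$. Therefore $A$ contains the point with coordinates
$$v_i(R-h)+\tfrac12v_i^2=b_i+v_i^2-hv_i=b_i+R^{-2}(b_i^2-Vb_i)+O(R^{-4}).$$
Letting $R\to\infty$ shows that $F_V$ is tangent to $A$ at $b$.

*Step 3: the remaining points.* If $b\in A$ has a negative coordinate, then $u=2$, and the other coordinate is at least $V$ by Step 1. Hence $F_V(b)\ge0$, which is tangent because $A$ is increasing.

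Nagumo's theorem now shows that $A$ is $V$-stable. This proves item 2 and completes the case of two scores.

**Degrees of freedom.** Let $A=\{a_1\ge V,\ a_2\ge0,\dots,a_u\ge0\}$. It is $V$-stable, and its index is $V$ by (5).

In $\mathbb R^{u-1}$, fix a unit vector $n$. Choose a simplicial cone $C=\{g:\langle m_j,g\rangle\ge0,\ 2\le j\le u\}$ with non-empty interior, all of whose directions are within a small angle $\alpha$ of $n$. Put $v_1=\sqrt{2V}\,n$ and $v_j=\eta m_j$ for $j\ge2$. As $\eta\downarrow0$, we have $\limsup P_1(A)\le\gamma(C)$, while
$$P_0(A)\to\gamma\big(C\cap\{\langle n,g\rangle\ge\sqrt{2V}\}\big)\ge\gamma(C)\,S_{u-1}(2V/\cos^2\alpha).$$
Letting $\alpha\to0$ proves item 3. ∎

## D Proof of Lemma 2

Write $\xi_i=\langle n_i,g\rangle$ with unit vectors $n_i$. Define
$$K(z)=\{g:\theta z+\xi\in A\},\qquad h(z)=\gamma(K(z)),\qquad k(z)=Q(t-\theta_jz).$$
Since $A\subseteq\{x_j\ge t\}$, we have $h\le k$.

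Let $z<z'$ and $s=\theta_j(z'-z)$. Moving $g$ by at most $s$ lowers each $\xi_i$ by at most $s\le\theta_i(z'-z)$. Hence $K(z')$ contains the $s$-neighborhood of $K(z)$.

If $h(z)>0$, write $h(z)=Q(r)$, where $r\ge t-\theta_jz$. Isoperimetry and (Q1) give
$$\frac{h(z')}{h(z)}\ge\frac{Q(r-s)}{Q(r)}\ge\frac{k(z')}{k(z)} .$$
So $h/k$ is non-decreasing.

Let $\mu$ be the law of $Z$ given $X_j\ge t$, and let $\eta(z)=\mathbb P\{e=0\mid Z=z\}$. Since $\eta$ is non-increasing, it is non-positively correlated with $h/k$ under $\mu$. Thus
$$\mathbb P\{e=0\mid X\in A\}=\frac{\mathbb E_\mu[\eta\,h/k]}{\mathbb E_\mu[h/k]}\le\mathbb E_\mu[\eta]=\mathbb P\{e=0\mid X_j\ge t\}.\qquad∎$$

## E Proof of Theorem 2

Let $t=\operatorname{logit}\tau-\operatorname{logit}\pi>0$. In evidence coordinates, $N$ is a rule $A\subseteq[t,\infty)^u$.

**Upper bound.** If some $v_i=0$, the rule never accepts. Otherwise, put $X_i=a_i/|v_i|+|v_i|/2$. This is model (4) with $Z=e$ and $\theta_i=|v_i|$. By Lemma 2 and calibration, the FDR-E is at most
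$$\mathbb E[1-f_j\mid f_j\ge\tau]\le1-\tau .$$

**Lower bound.** Relabel the scores so that $\tau=\inf_Nf_1$, and discard zero rows of $W$. The point $(\tau,1,\dots,1)$ satisfies every constraint. It strictly satisfies each constraint that gives zero weight to $f_1$, because $N$ contains a point of the open cube.

Consequently, for fixed $c,C>0$ and large $R$, the set $N$ contains every $f$ with
$$f_1\ge\tau+cR^{-3}\qquad\text{and}\qquad f_i\ge1-C\exp(-R)\ \text{ for }i\ge2.$$

Take $g$ scalar, $v_1=t/R$, and $v_i=1$ for $i\ge2$. Suppose $e=0$ and $g\ge R+t/(2R)+R^{-2}$. Then $a_1\ge t+tR^{-3}$ and $a_i\ge R-\frac12$ for $i\ge2$, so the answer is accepted when $R$ is large. If $e=1$, acceptance requires $a_1\ge t$, that is, $g\ge R-t/(2R)$. By (Q2),
$$\frac{P_0(A)}{P_1(A)}\ge\frac{Q(R+t/(2R)+R^{-2})}{Q(R-t/(2R))}\longrightarrow\exp(-t).$$
This limit corresponds to an FDR-E of $1-\tau$. ∎

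## F Proof of Theorem 3

Put $L=\log u$ and $m=\min\{\sqrt V,L\}$. By (6) and Proposition 1,
$$\exp(-V)\le\rho_{\rm G}(D_V)\le u\exp(-V).$$
We may therefore assume that $u$ exceeds a large absolute constant.

### F.1 A Cluster Bound

Let $n_0$ be a unit vector. Consider at most $u$ unit vectors $n_i$ with $\langle n_i,n_0\rangle\ge0$, whose components $n_i^\perp$ orthogonal to $n_0$ have norm at most $\theta>0$. We claim that if $t\ge1$ and $2t\theta\le\sqrt{2L}$, then
$$\mathbb P\{\max_i\langle n_i,g\rangle\ge t\}\le2Q(t)\exp\big(2t\theta\sqrt{2L}\big).\tag{7}$$

The variables $H=\langle n_0,g\rangle$ and $Y=\max_i\langle n_i^\perp,g\rangle$ are independent, and the maximum in (7) is at most $H_++Y$. By (Q1), with $\lambda=\lambda(t)\le2t$, the probability is at most
$$2\,\mathbb E\,Q(t-Y)\le2Q(t)\,\mathbb E\exp(\lambda Y).$$
Put $\ell=\sqrt{2L}/\theta\ge\lambda$. Jensen's inequality gives
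$$\mathbb E\exp(\lambda Y)\le\big(\mathbb E\exp(\ell Y)\big)^{\lambda/\ell}\le\big(u\exp(\ell^2\theta^2/2)\big)^{\lambda/\ell}=\exp\big(\lambda\theta\sqrt{2L}\big).$$
This proves (7).

### F.2 Lower Bound

If $\sqrt V\le L$, take orthogonal $v_i$ of length $\sqrt{2V}$. Then $P_1(D_V)\le1$ and
$$P_0(D_V)=1-\big(1-Q(\sqrt{2V})\big)^u\gtrsim\min\{1,\ u\exp(-V)/\sqrt V\}.$$

If $\sqrt V>L$, put
$$y=\sqrt V/L,\qquad x=\sqrt{y^2+2V},\qquad\theta=2\sqrt L/x\le1.$$
For orthonormal $o_0,\dots,o_u$, take $n_i=\sqrt{1-\theta^2}\,o_0+\theta o_i$ and $v_i=(x-y)n_i$. Then $a_i\ge V$ means $\langle n_i,g\rangle\ge x$ when $e=0$, and $\langle n_i,g\rangle\ge y$ when $e=1$.

For $i\ne j$, we have $|n_i+n_j|^2=4-2\theta^2$. By (Q2),
$$\mathbb P\{\langle n_i+n_j,g\rangle\ge2x\}\le Q\big(\sqrt{x^2+2L}\big)\le Q(x)/u .$$
Inclusion–exclusion therefore gives $P_0(D_V)\ge uQ(x)/2$.

Also $y\ge1$ and $2y\theta\le4/\sqrt{2L}$, so (7) gives $P_1(D_V)\le2\exp(4)Q(y)$. Hence
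$$\rho_{\rm G}(D_V)\gtrsim\frac{uQ(x)}{Q(y)}\asymp u\exp(-V)\frac yx\asymp\frac{u\exp(-V)}{L}.$$

### F.3 Upper Bound

We know that $\rho_{\rm G}\le1$. If $V<L/2$, then $u\exp(-V)/m\ge\sqrt u/L\ge1$, and we are done. So assume $V\ge L/2$.

Fix a Gaussian model and put $p=P_1(D_V)$. Discard scores with $v_i=0$. For the others, define
$$n_i=\frac{v_i}{|v_i|},\qquad x_i=\frac V{|v_i|}+\frac{|v_i|}2,\qquad y_i=\left|\frac V{|v_i|}-\frac{|v_i|}2\right| .$$
Then $x_i^2=y_i^2+2V$, and
$$P_0(D_V)=\gamma\Big(\bigcup_i\{\langle n_i,g\rangle\ge x_i\}\Big),\qquad p\ge\gamma\Big(\bigcup_i\{\langle n_i,g\rangle\ge y_i\}\Big).$$

**Grouping.** By (Q2), $Q(x_i)\le\exp(-V)Q(y_i)$. Indices with $Q(y_i)<p/u$ thus contribute at most $p\exp(-V)$ to $P_0(D_V)$.

The remaining indices have $Q(y_i)\in[p/u,p]$. By (Q2), their values $y_i^2$ lie in an interval of length $2L$. Grouping them by $k=\lfloor y_i^2\rfloor$ gives at most $2L+2$ groups.

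Fix a group $J$, and put $y=\sqrt{k+1}$ and $x=\sqrt{k+2V}$. Then $1\le y\le x$ and $x^2\ge L$. The group contributes at most
$$q=\mathbb P\{\max_{i\in J}\langle n_i,g\rangle\ge x\},$$
while $p\ge\mathbb P\{\max_{i\in J}\langle n_i,g\rangle\ge y\}\ge Q(y)$. By (Q2),
$$Q(x)\lesssim\exp(-V)\,\frac yx\,Q(y)\qquad\text{and}\qquad Q(x)\lesssim\frac{\exp(-V)}{\sqrt V}.\tag{8}$$

Let $\theta=\sqrt{2L}/(8x)<1$. Choose a maximal subset of $\{n_i:i\in J\}$ with pairwise distances at least $\theta$, and let $\nu$ be its size.

**Case 1: $\nu\le u^{1/4}$.** Every $n_i$ in the group is within $\theta$ of a chosen vector. Applying (7) at $t=x$ to each cluster gives
$$q\le2\nu\sqrt u\,Q(x)\lesssim u^{3/4}\,p\exp(-V).$$

**Case 2: $\nu>u^{1/4}$.** We argue as in Sudakov's minoration. The chosen vectors have pairwise correlations at most $1-\sigma^2$, where $\sigma=\sqrt L/(8x)\le1/8$. For independent standard normals $H_0,\dots,H_\nu$, Slepian's inequality gives
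$$p\ge\mathbb P\Big\{\sqrt{1-\sigma^2}\,H_0+\sigma\max_{1\le i\le\nu}H_i\ge y\Big\}.$$
Since $u^{1/4}Q(\sqrt L/2)\to\infty$, the maximum exceeds $\sqrt L/2$ with probability at least $1/2$ for large $u$. With $s=L/(16x)$, this yields
$$p\ge\tfrac12\,Q\Big(\frac{y-s}{\sqrt{1-\sigma^2}}\Big).$$

If $y\le s$, then $p\ge1/4$, and (8) gives $Q(x)\lesssim p\exp(-V)/\sqrt V$.

If $y>s$, we use $2\sigma^2y^2\le ys/2$ to get
$$\frac{(y-s)^2}{1-\sigma^2}\le y^2-ys+2\sigma^2y^2\le y^2-\frac{ys}2 .$$
By (Q2),
$$p\ge\tfrac12\exp(ys/4)\,Q(y)\ge\frac{Ly}{128x}\,Q(y).$$
Now (8) gives $Q(x)\lesssim p\exp(-V)/L$.

In either event, $q\le|J|\,Q(x)\lesssim|J|\,p\exp(-V)/m$.

**Summation.** Adding the contributions of all groups and using $m\le L$, we obtain
$$\frac{P_0(D_V)}{P_1(D_V)}\lesssim\exp(-V)\Big(1+Lu^{3/4}+\frac um\Big)\lesssim\frac{u\exp(-V)}m .\qquad∎$$
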